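# How Many Training Updates Can Initialization Selection Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed compute budget can be spent on one training run or on a search over random initializations. We determine the asymptotic value of this search, over all adaptive strategies, for wide ReLU networks in the neural tangent kernel (NTK) regime. Suppose the data have a smooth density on a closed $D$-dimensional manifold and the budget pays for $B$ gradient updates. Let $S_B$ be the standard deviation of the final loss across initializations, divided by the expected progress of one update. The best strategy saves

$$(1+o(1))\,S_B\sqrt{2\log S_B}\;\asymp\;B^{\frac{D+2}{2D+2}}\sqrt{\log B}$$

updates relative to a single run, and scoring $\lceil S_B\rceil$ candidates with the limiting NTK attains this value. In contrast, no strategy that observes only loss curves saves even one update when $B$ is large. Such a strategy loses essentially all the computation it spends on discarded candidates, even if it measures each loss to polynomially many bits. This covers initial-loss selection, successive halving, Hyperband, and every form of learning-curve extrapolation. The separation holds for regular power-law spectra whenever the initial function has a smoother covariance than the NTK, and this condition cannot be dropped.

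## 1 Introduction

Some random initializations reach a lower loss than others in the same number of updates. One can look for a good one by training several candidates and watching their losses, or by predicting each candidate's final loss from a model of the training dynamics. Either search takes computation away from the network that is eventually kept.

Anonymous (2026) formulated this tradeoff for ReLU networks and compared several fixed selection rules. That paper shows that NTK prediction usually picks a better candidate than initial loss when both receive the same number of updates. Under a common budget, it proves an advantage for one training point and for a class with two decay rates. Its number of candidates and its horizon are fixed. It leaves open how much selection can gain, how many candidates to draw, and whether a better adaptive use of observed losses could make the kernel unnecessary.

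We answer these questions for large budgets. Our contributions are:

1. We find the largest saving available to any adaptive policy, including its leading constant. A nonadaptive rule based on the limiting NTK attains it. We also determine the exponent of the number of candidates that every asymptotically optimal policy must draw.
2. We prove that training a single initialization is optimal among all policies that observe only loss curves, up to an error smaller than every power of the budget. The main step bounds what an early curve reveals about the final loss, for arbitrary nonlinear predictors and with a sharp exponent.
3. We verify the hypotheses for ReLU kernels of every depth and every smooth positive density on a closed manifold. The NTK and the initial covariance need not commute. For two hidden layers, we transfer the conclusions to actual training of sufficiently wide networks.

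Section 2 defines the problem. Section 3 states the result for ReLU networks, and Section 4 gives the general theorems behind it. Sections 5 and 6 discuss related work and limitations. The supplement contains all proofs.

## 2 Problem, policies, and compute allocation

**Loss curves.** Let $K$ and $\Sigma$ be injective, positive, trace-class operators on a real separable Hilbert space. They represent the NTK and the covariance of the initial output. Fix a target $Y$ and a learning rate with $0<\eta\|K\|<2$, and put $A=I-\eta K$. Candidate $m$ has an independent initial output $G_m\sim N(0,\Sigma)$ and losses

$$Q_{t,m}=\tfrac12\|A^tR_m\|^2,\qquad R_m=G_m-Y. \tag{1}$$

We drop $m$ when discussing one candidate. Define

$$\mu_t=\mathbb EQ_t,\qquad \sigma_t^2=\operatorname{Var}Q_t,\qquad \gamma_t=\mu_t-\mu_{t+1},\qquad S_B=\sigma_B/\gamma_B .$$

**Policies.** One update costs $1$, and drawing a candidate costs a constant $c>0$. The budget is $B+c$, the cost of one run of $B$ updates. At each stage a policy draws a new candidate, advances any existing candidate by one update, or stops and returns a candidate. It may be randomized and may know $K,\Sigma,Y$. It must never exceed the budget.

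We distinguish two kinds of information.

- An *unrestricted policy* learns everything about a candidate when it is drawn, including its future losses, at no further cost.
- A *curve policy* sees only $O_{t,m}=Q_{t,m}+\delta\xi_{t,m}$, when candidate $m$ reaches step $t\ge0$. The $\xi_{t,m}$ are independent standard normal variables.

The noise models finite measurement precision, with $\log_2(1/\delta)$ playing the role of the number of bits.

Suppose policy $\pi$ draws $N$ candidates, gives $s_m$ updates to candidate $m$, and returns $\widehat m$. Its *saving* and its *discarded computation* are

$$\Delta(\pi)=\frac{\mu_B-\mathbb EQ_{s_{\widehat m},\widehat m}}{\gamma_B},\qquad W(\pi)=\mathbb E\sum_{m\le N,\ m\ne\widehat m}(c+s_m). \tag{2}$$

A single run has $\Delta=W=0$. In the regimes below, $\gamma_{B+o(B)}\sim\gamma_B$. A large positive $\Delta(\pi)$ is therefore asymptotic to the number of extra updates a single run needs to match $\pi$.

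**The NTK rule.** The limiting-NTK rule of Anonymous (2026) pays a constant $q_K$ to build the kernel and a constant $q$ to score each of $M$ candidates. It selects by predicted loss at step

$$k=\lfloor B-(M-1)c-Mq-q_K\rfloor$$

and trains the winner for $k$ updates. In (1) this prediction is exact. Constant costs are appropriate for wide networks, because a score needs one forward pass and further work that does not depend on width.

**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model and on moment orders. They do not depend on $B$, $\delta$ or the policy. We write $O(B^{-\infty})$ for a quantity that is $O(B^{-j})$ for every $j$.

## 3 The value of selection for ReLU networks

For a covariance kernel $C$, put $\vartheta=\arccos\big(C(x,x')/\sqrt{C(x,x)C(x',x')}\big)$ and

$$\mathcal R(C)=\frac{\sqrt{C(x,x)C(x',x')}}{2\pi}\big[\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big],\qquad \mathcal P(C)=\frac{\pi-\vartheta}{2\pi}.$$

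For inputs in $\mathbb R^d$, bias scale $\tau>0$ and $L\ge1$ hidden layers, the kernels are

$$\begin{aligned}
\Theta_1&=x^\top x'+1,& C_1&=2\Theta_1/(d+1),\\
\Theta_{l+1}&=\mathcal R(C_l)+1+\Theta_l\,\mathcal P(C_l),& C_{l+1}&=\mathcal R(C_l)+\tau^2,\\
K&=\mathcal R(C_L)+\Theta_L\,\mathcal P(C_L),& \Sigma&=\mathcal R(C_L).
\end{aligned}\tag{3}$$

For $L=2$ these are the limiting kernels of the network in Anonymous (2026),

$$x\mapsto(2w)^{-1/2}a^\top\operatorname{ReLU}\big(w^{-1/2}V_2\operatorname{ReLU}(V_1(x,1))+b\big).$$

The entries of $V_1,V_2,b,a$ are independent centered normals with variances $2/(d+1),1,\tau^2,1$. All are trained by full-batch gradient descent on half the mean squared error.

Let $\mathcal X\subset\mathbb R^d$ be a smooth compact submanifold without boundary, of dimension $D\ge1$. Let $\rho$ be a probability measure with a smooth positive density on $\mathcal X$. We regard (3) as integral operators on $L^2(\rho)$ and take any target $Y\in C^2(\mathcal X)$. Then $Q_t$ is the population loss.

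**Theorem 1 (Value of initialization selection).** *In this setting the following hold as $B\to\infty$.*

*(a) The supremum of $\Delta(\pi)$ over unrestricted policies is*

$$(1+o(1))\,S_B\sqrt{2\log S_B},\qquad\text{where } S_B\asymp B^{\frac{D+2}{2D+2}}.$$

*The NTK rule with $M=\lceil S_B\rceil$ attains this value after paying all its costs.*

*(b) There is $\theta>0$ such that, if $\delta\ge\exp(-B^\theta)$, every curve policy satisfies*

$$\Delta(\pi)\le-(1-B^{-\theta})\,W(\pi)+O(B^{-\infty}). \tag{4}$$

*(c) Let $L=2$. Let $x_1,x_2,\ldots\in\mathcal X$ have empirical measures converging weakly to $\rho$, and give them labels $Y(x_i)$. There are thresholds $n_0(B)$ and $w_0(B,n)$ such that (a) and (b) hold for the actual training losses on the first $n$ points, whenever $n\ge n_0(B)$ and $w\ge w_0(B,n)$.*

In (c), the observations and the quantities in (2) are formed from the actual losses, while $S_B$ keeps its limiting value.

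Prediction thus saves more than $\sqrt B$ updates in every dimension, although no method saves a fixed fraction of the budget. Without prediction, each unit of computation spent on a discarded candidate is lost almost in full.

## 4 When selection is worthwhile

Theorem 1 follows from three spectral properties. Let $\lambda_j$ be the eigenvalues of $K$. Define the mean spectral measure of the residual by $\nu(J)=\mathbb E\|\mathbf 1_J(K)R\|^2$.

- **(A1)** As $\lambda\downarrow0$, $\#\{j:\lambda_j>\lambda\}=C_0\lambda^{-\alpha}(1+O(\lambda^\omega))$, where $0<\alpha<1$ and $C_0,\omega>0$.
- **(A2)** For some $\beta>\alpha$ and all $f$, $\|\Sigma^{1/2}f\|\asymp\|K^{\beta/2}f\|$ and $\|K^{\beta/2}\Sigma f\|\lesssim\|K^{3\beta/2}f\|$.
- **(A3)** As $\lambda\downarrow0$, $\nu((0,\lambda])\asymp\lambda^\zeta$ for some $\zeta>0$.

Condition (A2) says that $\Sigma$ smooths functions as much as $K^\beta$ does. By (A1) and (A2), the initialization alone contributes order $\lambda^{\beta-\alpha}$ to $\nu((0,\lambda])$. Hence

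$$\kappa:=\beta-\zeta\ \ge\ \alpha,$$

with equality when the target is no rougher than the initial function.

**Proposition 1 (ReLU kernels).** *In the setting of Theorem 1, (A1)–(A3) hold with*

$$\alpha=\kappa=\frac D{D+1},\qquad\beta=\frac{D+3}{D+1},\qquad\zeta=\frac3{D+1}.$$

We assume (A1)–(A3) for the rest of this section.

**Theorem 2 (Unrestricted policies).** *We have $S_B\asymp B^{1-\kappa/2}$. If $\kappa\ge2$, then $\sup_\pi\Delta(\pi)=O(1)$. If $\kappa<2$, then*

$$\sup_\pi\Delta(\pi)=(1+o(1))\,S_B\sqrt{2\log S_B},$$

*and the NTK rule with $M=\lceil S_B\rceil$ attains this value. Every sequence of policies attaining it has $\mathbb EN=S_B^{1+o(1)}$.*

The number $S_B$ involves only the first two moments of a Gaussian quadratic form. It can therefore be computed from the kernels and labels before any candidate is drawn.

**Theorem 3 (Curve policies).** *If $\beta>1$, there is $\theta>0$ such that (4) holds for every curve policy whenever $\delta\ge\exp(-B^\theta)$.*

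The proof rests on a bound for the best prediction of the final loss from the first $s$ updates,

$$X_s=\mathbb E[Q_B-\mu_B\mid O_0,\ldots,O_s].$$

**Proposition 2 (Information in an early curve).** *For every $\varepsilon>0$ there is $\theta>0$ such that, if $\delta\ge\exp(-B^\theta)$, then for every finite $p\ge1$ and all $0\le s\le B$,*

$$\|X_s\|_{L^p}\lesssim B^{\varepsilon-\beta-\zeta}(s+1)^{\beta-\alpha/2}. \tag{5}$$

*Proof roadmap.* The centered final loss is the Gaussian divergence of a vector field on initializations. That field acts mainly on modes that are still untrained at step $s$. The early curve depends on those modes, to very high accuracy, through a small number of spectral moments. We correct the field so that it leaves these moments unchanged. The correction has small divergence because it is spread over many modes of much larger variance. Integration by parts along the corrected field then gives (5).

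**Remark.** The exponent in (5) is sharp. If $Y=0$, then

$$\operatorname{Cov}(Q_s,Q_B)=\tfrac12\operatorname{tr}(\Sigma A^{2s}\Sigma A^{2B})\ge\sigma_B^2 .$$

So $Q_s$ alone has correlation at least $\sigma_B/\sigma_s\asymp((s+1)/B)^{\beta-\alpha/2}$ with $Q_B$. By (5), no function of the entire observed curve exceeds this order by more than $B^\varepsilon$.

Theorem 3 needs both a smoothness gap and a limit on precision.

**Proposition 3 (Necessity of the hypotheses).**

*(a) Let $\Sigma=K^\beta$, $Y=0$ and $\delta\le1$. Suppose that $\beta<1$, or that $\beta=1$ and $\eta$ is sufficiently small. For large $B$, choosing between two candidates by observed initial loss gives $\Delta\gtrsim B^{1-\beta}$.*

*(b) If $\kappa/2<\theta\le1/2$ and $\delta\le\exp(-B^\theta)$, some curve policy has $\Delta\ge(1-o(1))S_B\sqrt{(2\theta-\kappa)\log B}$.*

## 5 Related work

**Selection among initializations.** The closest work is Anonymous (2026). We take from it the cost model, the NTK rule, and the finite-width approximation used in Theorem 1(c). Its experiments show the trend that our theorems describe. In Table 17 of its supplement, at width 128, 32 training points and budgets 30, 50 and 80, the test-loss improvements over random selection are:

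| Rule | $B=30$ | $B=50$ | $B=80$ |
|---|---|---|---|
| Initial loss | 0.0188 | 0.0046 | 0.0012 |
| Successive halving | 0.0037 | 0.0009 | 0.0000 |
| Limiting NTK | 0.0216 | 0.0128 | 0.0115 |

Those experiments use a small sample from a cube, so Theorem 1 does not apply to them directly. Dufour et al. (2026) measure seed variation in units of training compute for diffusion models and report that early rankings of seeds are weak predictors.

**Spectra of wide networks.** The dynamics (1) come from Jacot et al. (2018) and Lee et al. (2019). Velikanov and Yarotsky (2021) identified the diagonal singularities of the ReLU kernels and derived the eigenvalue exponent and the mean-loss exponent $3/(D+1)$. Related results appear in Bietti and Bach (2021) and Chen et al. (2024). The exponents in Proposition 1 are therefore known. Our proof uses the same singularities to obtain the remainder and the operator comparisons that we need. Paquette et al. (2023) show that gradient methods on large random least-squares problems behave almost deterministically. Selection exploits the fluctuations around such averages.

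**Resource allocation and extrapolation.** Restart schedules (Luby et al., 1993), successive halving (Jamieson and Talwalkar, 2016), Hyperband (Li et al., 2018) and learning-curve models (Swersky et al., 2014; Domhan et al., 2015) are curve policies when applied to initializations. Streeter (2019) characterizes optimal run-switching for a given distribution of curves. We evaluate the optimum for the distribution that a wide network generates. Worst-case instability of extrapolating ridge bias curves at finite precision is studied in arXiv:2612.50236. Proposition 2 instead concerns typical initializations.

The upper bound in Theorem 2 uses the reservation-value idea of Weitzman (1979). Integration by parts with an inverse Gram matrix is standard in Malliavin calculus (Nualart, 2006). Proposition 3(b) uses the approximation of powers due to Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2014).

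## 6 Conclusion and future work

For wide ReLU networks and large budgets, the limiting NTK captures asymptotically the whole value of initialization selection, and observed losses capture none of it.

The results concern full-batch gradient descent in the kernel regime. The width and sample thresholds in Theorem 1(c) are not quantified. We have not located the exact precision threshold between Theorem 3 and Proposition 3(b). Domains with boundary may violate (A2) and need a separate analysis, as do stochastic updates and feature learning.

---

# Supplement

## S1 Organization of the supplement

Section S2 gives moment estimates and a budget inequality. Section S3 proves Theorem 2. Sections S4 and S5 prove Proposition 2 and Theorem 3. Sections S6 and S7 prove Proposition 1 and Theorem 1. Section S8 proves Proposition 3.

Throughout, $B$ is sufficiently large. We use Gaussian hypercontractivity in the following form: for a scalar or Hilbert-valued Gaussian polynomial of degree at most two, each finite $L^p$ norm is at most $C_p$ times the $L^2$ norm.

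## S2 Moments and the cost of discarded candidates

**Lemma 1.** *For fixed $m\ge0$ and any bounded function $\varphi$,*

$$\int\lambda^m(1-\eta\lambda)^{2t}\,d\nu\asymp(t+1)^{-m-\zeta},\qquad \operatorname{Var}\langle R,\varphi(K)R\rangle\asymp\int\lambda^\beta\varphi^2\,d\nu. \tag{6}$$

*Consequently, for $t\ge1$,*

$$\gamma_t\asymp t^{-1-\zeta},\qquad\sigma_t\asymp t^{-(\beta+\zeta)/2},\qquad\operatorname{sd}(Q_t-Q_{t+1})\asymp\sigma_t/t,\qquad S_t\asymp t^{1-\kappa/2}. \tag{7}$$

*Proof.* On the spectrum of $K$ we have $1-(1-\eta\lambda)^2\asymp\lambda$, so $(1-\eta\lambda)^{2t}\le e^{-c_1t\lambda}$ for some $c_1>0$. Summing (A3) over dyadic intervals gives the first upper bound. For the lower bound, integrate over $(1/(Ct),1/t]$, which has mass of order $t^{-\zeta}$ when $C$ is large.

For $F=\varphi(K)$, the variance equals $2\operatorname{tr}(\Sigma F\Sigma F)+4\langle Y,F\Sigma FY\rangle$. This lies between two and four times $\mathbb E\|\Sigma^{1/2}FR\|^2$, and (A2) gives the second estimate. For (7), take $\varphi=\frac12(1-\eta\lambda)^{2t}$ and its first difference in $t$. ∎

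The second difference gives $\gamma_t-\gamma_{t+1}\asymp\gamma_t/t$, so $\gamma_{B+o(B)}\sim\gamma_B$ as stated in Section 2.

**Lemma 2.** *Fix $0<\varepsilon<\kappa/2$. Every policy satisfies*

$$\Delta(\pi)\le\frac{\mathbb E[\mu_B-Q_{B,\widehat m}]}{\gamma_B}-(1-B^{-\varepsilon})W(\pi)+O(B^{-\infty}). \tag{8}$$

*Proof.* Let $\mathcal W$ be the random sum defining $W(\pi)$. The budget gives $N\le1+B/c$ and $\mathcal W\le B-s_{\widehat m}$. Since $0\preceq A^2\preceq I$, each loss curve is nonincreasing and convex. Thus

$$Q_{s_{\widehat m},\widehat m}\ge Q_{B,\widehat m}+\mathcal W\,(Q_{B,\widehat m}-Q_{B+1,\widehat m}).$$

By (7), $Q_B-Q_{B+1}$ has mean $\gamma_B$ and standard deviation $O(B^{-\kappa/2}\gamma_B)$. Apply hypercontractivity, Markov's inequality and a union bound. With probability $1-O(B^{-\infty})$, this decrement is at least $(1-B^{-\varepsilon})\gamma_B$ for all $m\le1+B/c$. On the remaining event, use that the decrement is nonnegative and $\mathcal W\le B$. ∎

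## S3 Unrestricted policies

### S3.1 The best of $M$ candidates

Put $U_t=(\mu_t-Q_t)/\sigma_t$ and $\psi_t(y)=\log\mathbb Ee^{yU_t}$. Diagonalization gives

$$Q_t-\mu_t=\sum_i\big[a_i(Z_i^2-1)+b_iZ_i\big],\qquad\sigma_t^2=\sum_i(2a_i^2+b_i^2),$$

where the $Z_i$ are independent standard normals and $0\le a_i\le\frac12\|\Sigma^{1/2}A^t\|^2\lesssim t^{-\beta}$. For $y\ge0$,

$$\log\mathbb Ee^{-y(Q_t-\mu_t)}=\sum_i\Big[ya_i-\tfrac12\log(1+2ya_i)+\frac{y^2b_i^2}{2(1+2ya_i)}\Big].$$

For $x\ge0$ we have $x^2/(2+2x)\le x-\log(1+x)\le x^2/2$. Since $a_i/\sigma_t\lesssim t^{-\kappa/2}$, it follows that

$$\frac{y^2}{2(1+Cyt^{-\kappa/2})}\le\psi_t(y)\le\frac{y^2}2. \tag{9}$$

**Lemma 3.** *Suppose $0\le B-k=O(S_B)$, $M\to\infty$ and $\log M=O(\log B)$. Then*

$$\frac{\mu_B-\mathbb E\min_{m\le M}Q_{k,m}}{\gamma_B}\ge(1-o(1))\,S_B\sqrt{2\log M}.$$

*Proof.* Fix $0<\varepsilon<1$ and put $x^2=2\log M/(1+4\varepsilon)$. By (9), $\psi_k(y)=y^2/2+o(1)$ uniformly on $[0,2x]$. Tilt the law of $U_k$ by the density $e^{xU_k-\psi_k(x)}$. Under the tilted law,

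$$\mathbb E_{\rm tilt}\,e^{\pm\varepsilon x(U_k-x)}=e^{\varepsilon^2x^2/2+o(1)},$$

so $|U_k-x|\le\varepsilon x$ with probability tending to one. Undoing the tilt gives

$$\mathbb P\big(U_k\ge(1-\varepsilon)x\big)\gtrsim e^{-(1/2+\varepsilon)x^2}=M^{-(1+2\varepsilon)/(1+4\varepsilon)}.$$

Hence $\max_mU_{k,m}\ge(1-\varepsilon)x$ with probability tending to one. Its negative part has mean at most $\mathbb E|U_k|\le1$. Letting $\varepsilon\downarrow0$ gives $\mathbb E\max_mU_{k,m}\ge(1-o(1))\sqrt{2\log M}$.

Finally $B-k=o(B)$, so (7) gives $|\sigma_k-\sigma_B|=o(\sigma_B)$ and $\mu_k-\mu_B=O(S_B\gamma_B)$. The last term is negligible because $M\to\infty$. ∎

### S3.2 Proof of Theorem 2

For $\kappa<2$, Lemma 3 with $M=\lceil S_B\rceil$ gives the claimed saving of the NTK rule.

Now consider any policy and write $\bar N=\mathbb EN$. For $z>0$,

$$U_{B,\widehat m}\le z+\sum_{m\le N}(U_{B,m}-z)_+ .$$

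The event $\{m\le N\}$ is decided before candidate $m$ is seen, so it is independent of that candidate. By (9), $\mathbb E(U_B-z)_+\le e^{-z^2/2}/z$. Since $W(\pi)\ge c(\bar N-1)$, Lemma 2 yields

$$\Delta(\pi)\le S_B\Big(z+\frac{\bar Ne^{-z^2/2}}z\Big)-\frac c2(\bar N-1)+o(1). \tag{10}$$

If $\kappa\ge2$, then $S_B$ is bounded, and a large constant $z$ gives $\Delta(\pi)\le O(1)$. If $\kappa<2$, take $z=\sqrt{2\log S_B}$ to obtain

$$\Delta(\pi)\le S_B\sqrt{2\log S_B}-\frac c4\bar N+O(1).$$

This is the required upper bound. It also shows that an asymptotically optimal policy has $\bar N\lesssim S_B\sqrt{\log S_B}$. Taking instead $z=\sqrt{2\log(e\bar N)}$ in (10) shows that such a policy has $\log\bar N\ge(1-o(1))\log S_B$. ∎

## S4 Information in an early curve

This section proves Proposition 2.

### S4.1 Scales and Gaussian calculus

Put $\varepsilon_1=\min\{1/2,\varepsilon/(2\beta)\}$. Since $\zeta\le\beta-\alpha$,

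$$\|X_s\|_{L^p}\lesssim\sigma_B\lesssim B^{-\beta-\zeta}B^{\beta-\alpha/2}.$$

This proves (5) when $s+1>B^{1-\varepsilon_1}$. For the remaining $s$, set

$$\Lambda=\frac{B^{-\varepsilon_1}}{s+1}\in[B^{-1},B^{-\varepsilon_1}],\qquad r=\lceil B^\theta\rceil,\qquad\ell=\frac\Lambda{8r^2},$$

$$P=\mathbf 1_{(0,\Lambda]}(K),\qquad\Pi=\mathbf 1_{(\ell,\Lambda]}(K),\qquad H=\Lambda^{-(\beta-\alpha)/2},\qquad\mathcal E=B^{-\beta-\zeta}H\Lambda^{-\beta/2}.$$

Write $F\prec x$ if $\|F\|_{L^p}\le C_pr^Cx$ for every finite $p$, with an exponent $C$ depending only on $\beta$. By Hölder's inequality these bounds can be multiplied. They can also be summed over $r^{O(1)}$ terms. We will show that $X_s\prec\mathcal E$ for all sufficiently small $\theta$. This implies (5), because $\mathcal E\le B^{\varepsilon/2-\beta-\zeta}(s+1)^{\beta-\alpha/2}$.

Write $G=\Sigma^{1/2}Z$, where $Z$ is standard Gaussian white noise. Let $\nabla$ be the gradient in $Z$ and $\nabla^*$ its adjoint, the Gaussian divergence. We use the identities (Nualart, 2006, Section 1.3)

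$$\mathbb E[F\,\nabla^*u]=\mathbb E\langle\nabla F,u\rangle,\qquad\nabla^*(Fu)=F\,\nabla^*u-\langle\nabla F,u\rangle. \tag{11}$$

For an affine field $u=JZ+z$ with $J$ Hilbert–Schmidt,

$$\nabla^*u=\sum_{i,j}J_{ij}(Z_iZ_j-\mathbf 1_{i=j})+\sum_iz_iZ_i .$$

Its second moment is at most $2\mathbb E\|u\|^2$, so

$$\|\nabla^*u\|_{L^p}\lesssim(\mathbb E\|u\|^2)^{1/2}. \tag{12}$$

Every field below is a finite sum of affine fields multiplied by smooth functions of $G$ with polynomially bounded derivatives. Thus (11) applies.

### S4.2 Localizing the final loss

Put $T=\frac12\Sigma A^{2B}$ and $\bar u=\Sigma^{-1/2}T(G-2Y)$. The formula for affine fields gives

$$\nabla^*\bar u=\tfrac12\langle G,A^{2B}G\rangle-\tfrac12\operatorname{tr}(\Sigma A^{2B})-\langle G,A^{2B}Y\rangle=Q_B-\mu_B .$$

By duality, the first part of (A2) implies that $\Sigma^{1/2}$ and $K^{\beta/2}$ have the same range, and that $\|\Sigma^{-1/2}f\|\asymp\|K^{-\beta/2}f\|$ on it. Spectral projections of $K$ preserve this range.

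Define $|f|_*=\|(I+BK)^{-\beta/2}f\|$. Since $\zeta<\beta$, (A3) gives $\int(1+B\lambda)^{-\beta}d\nu\lesssim B^{-\zeta}$. Also $\mathbb E|G-2Y|_*^2\le4\,\mathbb E|R|_*^2$. Therefore

$$|R|_*+|G-2Y|_*\prec B^{-\zeta/2}. \tag{13}$$

We claim that

$$\|K^mTf\|\lesssim B^{-\beta-m}|f|_*\qquad\text{for }m\in\{-\beta/2,\,0,\,\beta/2\}. \tag{14}$$

For $m=\pm\beta/2$, (A2) bounds the left side by a constant times $\|K^{\beta+m}A^{2B}f\|$. The claim then follows from

$$\sup_{\lambda\ge0}\lambda^{\beta+m}(1+B\lambda)^{\beta/2}e^{-c_1B\lambda}\lesssim B^{-\beta-m}.$$

The case $m=0$ follows from these two by Cauchy–Schwarz.

By (14), $\|(I+BK)^{\beta/2}Tf\|\lesssim B^{-\beta}|f|_*$. Hence, for any polynomial $\varphi$,

$$|\langle PTf,\varphi(K)f'\rangle|\lesssim B^{-\beta}\,|f|_*\,|f'|_*\,\sup_{[0,\Lambda]}|\varphi|. \tag{15}$$

Set $h_0=PT(G-2Y)$ and $u_0=\Sigma^{-1/2}h_0$. By (13) and (14),

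$$\|\bar u-u_0\|\lesssim\Lambda^{-\beta}\|K^{\beta/2}T(G-2Y)\|\prec\Lambda^{-\beta}B^{-3\beta/2-\zeta/2}=\mathcal E\,B^{-\kappa/2}\Lambda^{-\alpha/2}\le\mathcal E .$$

The last step uses $\kappa\ge\alpha$ and $B\Lambda\ge1$. Now (12) gives

$$Q_B-\mu_B-\nabla^*u_0\prec\mathcal E. \tag{16}$$

### S4.3 Polynomials on the spectral band

Every polynomial $\varphi$ of degree less than $r$ satisfies

$$\sup_{[0,\Lambda]}\varphi^2\lesssim r^{2+2\beta}H^2\int_{(\ell,\Lambda]}\varphi^2\,d\nu. \tag{17}$$

Indeed, Markov's polynomial inequality gives $|\varphi'|\le(2r^2/\Lambda)\sup|\varphi|$ on $[0,\Lambda]$. So $|\varphi|$ is at least half its supremum on a subinterval of length $2\ell$. The right half of that subinterval is $(x,x+\ell]\subset(\ell,\Lambda]$ for some $x$. By (A1), the number of eigenvalues it contains is at least

$$x^{-\alpha}\big(C_0\alpha\ell/\Lambda-C\Lambda^\omega\big)\gtrsim r^{-2}\Lambda^{-\alpha},$$

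provided $2\theta<\omega\varepsilon_1$. By (A2), each contributes mass at least a constant times $\ell^\beta$ to $\nu$. This proves (17).

By (17), we can choose a basis $\varphi_1,\ldots,\varphi_r$ of these polynomials that is orthonormal for $\nu$ restricted to $(\ell,\Lambda]$, and $\sup_{[0,\Lambda]}|\varphi_i|\prec H$. For $1\le i,j\le r$, define

$$h_i=\varphi_i(K)\Pi R,\qquad u_i=\Sigma^{-1/2}h_i,\qquad\Gamma_{ij}=\langle h_i,h_j\rangle,\qquad a_j=\langle h_0,\varphi_j(K)R\rangle .$$

Then $\mathbb E\Gamma=I$. Each $h_i$ lies in the range of $\Pi$, so (12), (13) and (15) give

$$\begin{gathered}
\|h_i\|\prec1,\qquad \nabla^*u_i\prec\Lambda^{-\beta/2},\qquad a_j\prec HB^{-\beta-\zeta},\\
|h_i|_*\prec(B\Lambda)^{-\beta/2}\le B^{-\zeta/2}\Lambda^{-\beta/2}.
\end{gathered}\tag{18}$$

By (6) and (17), $\operatorname{Var}\Gamma_{ij}\lesssim r^{2+2\beta}H^2\Lambda^\beta=r^{2+2\beta}\Lambda^\alpha$. Hence $\|\Gamma-I\|_F\prec B^{-\alpha\varepsilon_1/2}$. For small $\theta$ it follows that the event

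$$\Omega=\{\|\Gamma-I\|_F>1/4\}$$

has probability $O(B^{-\infty})$.

### S4.4 A field that preserves the spectral moments

Let $\chi\in[0,1]$ be a fixed smooth function of $\|\Gamma-I\|_F^2$, equal to one off $\Omega$ and to zero when $\|\Gamma-I\|_F\ge1/2$. On its support, $\|\Gamma^{-1}\|\le2$. There we set

$$b=\Gamma^{-1}a,\qquad h=h_0-\sum_{i=1}^rb_ih_i,$$

and elsewhere we set $b=0$ and $h=0$. Define $u=\chi\,\Sigma^{-1/2}h$. Since $\langle h_i,\varphi_j(K)R\rangle=\Gamma_{ij}$,

$$Ph=h,\qquad\langle h,\varphi(K)R\rangle=0\quad\text{whenever }\deg\varphi<r. \tag{19}$$

Write $\partial_iF=\langle\nabla F,u_i\rangle$ for $0\le i\le r$. This is the derivative of $F$ when $G$ moves in direction $h_i$. By (11),

$$\nabla^*u-\nabla^*u_0=-\chi\sum_{i=1}^r\big(b_i\nabla^*u_i-\partial_ib_i\big)+\Big[(\chi-1)\nabla^*u_0-\partial_0\chi+\sum_{i=1}^rb_i\,\partial_i\chi\Big].$$

The bracket vanishes off $\Omega$, and its $L^p$ norms are bounded by a power of $B$. By Cauchy–Schwarz, it is $O(B^{-\infty})$ in every $L^p$.

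For the other terms, (18) gives $b_i\prec HB^{-\beta-\zeta}$ and $b_i\nabla^*u_i\prec\mathcal E$. For $i\ge1$, (13), (15) and (18) give

$$\partial_ia_j=\langle PTh_i,\varphi_j(K)R\rangle+\langle PT(G-2Y),\varphi_j(K)h_i\rangle\prec\mathcal E,$$

$$\partial_i\Gamma_{jk}=\langle\varphi_j(K)h_i,h_k\rangle+\langle h_j,\varphi_k(K)h_i\rangle\prec H\le\Lambda^{-\beta/2}.$$

Therefore $\chi\,\partial_ib=\chi\,\Gamma^{-1}\big(\partial_ia-(\partial_i\Gamma)b\big)\prec\mathcal E$. Together with (16), this proves

$$Q_B-\mu_B-\nabla^*u\prec\mathcal E. \tag{20}$$

### S4.5 Conditioning on the observations

Since $\nabla Q_t=\Sigma^{1/2}A^{2t}R$, we have $\langle\nabla Q_t,u\rangle=\chi\langle h,A^{2t}R\rangle$. Let $t\le s$. On $[0,\Lambda]$, the function $(1-\eta\lambda)^{2t}$ differs from its Taylor polynomial of degree $r-1$ at zero by at most

$$(2\eta s\Lambda)^r\le(2\eta B^{-\varepsilon_1})^r\le e^{-2r}.$$

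So (19) gives

$$|\langle\nabla Q_t,u\rangle|\le e^{-2r}\|h\|\,\|R\|. \tag{21}$$

Let $O=(O_0,\ldots,O_s)$, and let $\Phi$ be smooth with compact support. Apply (11), and then integrate by parts in each $\xi_t$:

$$\mathbb E[\Phi(O)\nabla^*u]=\sum_{t\le s}\mathbb E\Big[\frac{\partial\Phi}{\partial O_t}(O)\,\langle\nabla Q_t,u\rangle\Big]=\mathbb E\Big[\Phi(O)\,\delta^{-1}\sum_{t\le s}\xi_t\langle\nabla Q_t,u\rangle\Big].$$

Thus $\nabla^*u$ and $\delta^{-1}\sum_t\xi_t\langle\nabla Q_t,u\rangle$ have the same conditional expectation given $O$. We have $\delta^{-1}\le e^r$, and the $L^p$ norms of $\|h\|\|R\|$ are polynomial in $B$. By (21),

$$\|\mathbb E[\nabla^*u\mid O]\|_{L^p}=O(B^{-\infty}).$$

Conditional expectation contracts $L^p$, and $\mathcal E\ge B^{-\beta-\zeta}$. Hence (20) gives $X_s\prec\mathcal E$. All estimates are uniform in $s$, which proves Proposition 2. ∎

## S5 Curve policies

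We prove Theorem 3. Put $\varepsilon_0=\min\{\beta-1,\alpha/2\}>0$ and apply Proposition 2 with $\varepsilon=\varepsilon_0/2$. By (7), for $0\le s\le B$,

$$\frac{\|X_s\|_{L^p}}{(c+s)\gamma_B}\lesssim B^{\varepsilon_0/2+1-\beta}(s+1)^{\beta-1-\alpha/2}\lesssim B^{-\varepsilon_0/2}.$$

Since $p$ is arbitrary,

$$\mathbb E\big(X_s/\gamma_B-B^{-\varepsilon_0/4}(c+s)\big)_+=O(B^{-\infty})\quad\text{uniformly in }s. \tag{22}$$

As in Section S3.2, $\{m\le N\}$ is independent of candidate $m$. Therefore $\mathbb E\sum_{m\le N}(Q_{B,m}-\mu_B)=0$, and

$$\mathbb E[\mu_B-Q_{B,\widehat m}]=\mathbb E\sum_{m\le N,\ m\ne\widehat m}(Q_{B,m}-\mu_B).$$

Let $E_{m,s}=\{m\le N,\ m\ne\widehat m,\ s_m=s\}$. This event is determined by the policy's internal randomness, the other candidates' observation sequences, and $O_{0,m},\ldots,O_{s,m}$. To decide it, run the policy until it either stops or requests step $s+1$ of candidate $m$.

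Conditioning on these variables replaces $Q_{B,m}-\mu_B$ by $X_{s,m}$, the copy of $X_s$ for candidate $m$. Hence

$$\frac{\mathbb E[\mu_B-Q_{B,\widehat m}]}{\gamma_B}=\sum_{m,s}\mathbb E\Big[\mathbf 1_{E_{m,s}}\frac{X_{s,m}}{\gamma_B}\Big]\le B^{-\varepsilon_0/4}\,W(\pi)+O(B^{-\infty}).$$

Here we used (22) for each of the $O(B^2)$ pairs $(m,s)$. Lemma 2 with $\varepsilon=\varepsilon_0/4$ now gives

$$\Delta(\pi)\le-(1-2B^{-\varepsilon_0/4})W(\pi)+O(B^{-\infty}).$$

Decreasing $\theta$ below $\varepsilon_0/4$ proves (4). ∎

## S6 Spectral properties of the ReLU kernels

We prove Proposition 1. In local coordinates write $z=x'-x$. Say that a kernel has *type* $j$ if it is smooth off the diagonal and, near the diagonal, equals $|z|^j$ times a smooth function of $(x,|z|,z/|z|)$.

We use three standard facts on compact manifolds without boundary.

- **(F1)** A kernel of integer type $j\ge0$ defines a classical pseudodifferential operator of order $-D-j$. Up to the positive density factor, its principal symbol is the Fourier transform in $z$ of the leading homogeneous term (Hsiao and Wendland, 2008, Section 7.1).
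- **(F2)** If a classical elliptic operator of order $m\ne0$ is self-adjoint, positive and injective, its real power $t$ is classical elliptic of order $mt$ (Seeley, 1967). Operators of order zero are bounded on $L^2$.
- **(F3)** A positive self-adjoint classical elliptic operator of order one has $Ct^D+O(t^{D-1})$ eigenvalues below $t$, with $C>0$ (Hörmander, 1968).

### S6.1 Ellipticity

We show by induction that

1. $C_l-4^{1-l}C_1$ is positive semidefinite, and
2. $C_l$ is a smooth kernel plus a kernel of type 3.

Both hold for $l=1$. Splitting ReLU into its odd and even parts shows that $\mathcal R(C)-C/4$ is positive semidefinite. This propagates the first claim.

By the first claim, $C_l$ has a bounded feature map $x\mapsto(c_lx,c_l,\Psi(x))$ with $c_l>0$. After normalization, the second entry is bounded below by a positive constant, and $x$ is the ratio of the first entry to the second. The angle $\vartheta_l$ of $C_l$ therefore satisfies $|x-x'|\lesssim\vartheta_l<\pi$.

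By the second claim, $1-\cos\vartheta_l$ is smooth plus type 3. It is nonnegative and vanishes on the diagonal. So it has type 2, with leading term $\frac12q_{l,x}(z)$ for a quadratic form $q_{l,x}$. The lower bound on $\vartheta_l$ makes this form positive definite. Hence $\vartheta_l=2\arcsin\sqrt{(1-\cos\vartheta_l)/2}$ has type 1, with leading term $q_{l,x}(z)^{1/2}$. Now

$$\mathcal R(C_l)=\frac{C_l}2+\frac{\sqrt{C_l(x,x)C_l(x',x')}}{2\pi}\,(\sin\vartheta_l-\vartheta_l\cos\vartheta_l),$$

and $\sin\vartheta-\vartheta\cos\vartheta$ is $\vartheta^3$ times a smooth function equal to $1/3$ at zero. This propagates the second claim.

Track the leading terms through (3), using $\mathcal P(C_l)=\frac12-\vartheta_l/(2\pi)$ and $\Theta_l(x,x)>0$. Modulo smooth kernels, $\Sigma$ has type 3 and $K$ has type 1, with respective leading terms

$$\sum_{l\le L}a_l(x)\,q_{l,x}(z)^{3/2}\qquad\text{and}\qquad-\sum_{l\le L}b_l(x)\,q_{l,x}(z)^{1/2},\qquad a_l,b_l>0 .$$

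Away from the origin, the Fourier transforms of $|z|^3$ and $-|z|$ are positive multiples of $|\xi|^{-D-3}$ and $|\xi|^{-D-1}$. By (F1), $\Sigma$ and $K$ are elliptic of orders $-D-3$ and $-D-1$.

### S6.2 Injectivity

As a function of $y=\cos\vartheta$, the expression $\sin\vartheta+(\pi-\vartheta)\cos\vartheta$ equals $\pi y/2+\sqrt{1-y^2}+y\arcsin y$. Its power series converges uniformly on $[-1,1]$. All coefficients are nonnegative, and those of even degree are positive.

Put $v(x)=(x,1)/\sqrt{C_L(x,x)}$. By the first claim above, $\cos\vartheta_L$ dominates a positive multiple of $v(x)^\top v(x')$ in the positive semidefinite order. By the Schur product theorem, the same holds for their powers. If $\langle f,\Sigma f\rangle=0$, then $f(x)\sqrt{C_L(x,x)}$ is orthogonal to every even polynomial in $v(x)$.

These polynomials form an algebra that contains the constants. It separates points, because $x_i=v_iv_{d+1}/v_{d+1}^2$. The Stone–Weierstrass theorem gives $f=0$, so $\Sigma$ is injective. The Schur product theorem also gives $K\succeq\Sigma$, so $K$ is injective.

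### S6.3 Verification of the assumptions

By (F2), we can apply (F3) to $K^{-1/(D+1)}$. This gives (A1) with $\alpha=D/(D+1)$ and $\omega=1/(D+1)$.

With $\beta=(D+3)/(D+1)$, the operators $\Sigma^{1/2}K^{-\beta/2}$, $K^{\beta/2}\Sigma^{-1/2}$ and $K^{\beta/2}\Sigma K^{-3\beta/2}$ have order zero. This gives (A2).

The operator $K^{-(\beta-\alpha)/2}$ has order $3/2$, and $Y\in C^2$ lies in the Sobolev space of that order. Hence $\|\mathbf 1_{(0,\lambda]}(K)Y\|^2\lesssim\lambda^{\beta-\alpha}$. The initialization contributes order $\sum_{\lambda_j\le\lambda}\lambda_j^\beta\asymp\lambda^{\beta-\alpha}$. This gives (A3) with $\zeta=\beta-\alpha$. ∎

## S7 Transfer to actual training

Theorem 1(a) and (b) follow from Proposition 1 and Theorems 2 and 3. For (c) we use the following result.

**Finite-width approximation** (Anonymous, 2026, Theorem 1 and supplement equation (20)). *Fix the $n$ data points, the learning rate and a horizon. Let $K_n$ be the Gram matrix of $K$ for $L=2$, and let $R_n=(G(x_i)-Y(x_i))_{i\le n}$. As $w\to\infty$, the actual losses $L^{\rm act}_t$ converge jointly in distribution, together with their means, to*

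$$Q^{(n)}_t=\frac1{2n}\big\|(I-\eta K_n/n)^tR_n\big\|^2 .$$

*The limiting-NTK scores $\widetilde S_t$, computed from the network's own initial residual, satisfy $\mathbb E\max_t|L_t^{\rm act}-\widetilde S_t|\to0$.*

Fix $B$. Since $\mathbb E|G(x)-G(x')|^2\lesssim|x-x'|^2$, the Gaussian process $G$ has a continuous version with $\mathbb E\sup|G|^2<\infty$. Expanding the matrix power writes $Q^{(n)}_t$ as a finite sum of integrals of continuous functions against products of the empirical measure. Thus $Q_t^{(n)}\to Q_t$ almost surely, and in $L^1$ by domination.

For nonnegative vectors, convergence in distribution together with convergence of means implies convergence in the 1-Wasserstein distance. So for every $\epsilon>0$, all large $n$, and then all large $w$, we can couple a network with a limiting candidate so that

$$\mathbb E\sum_{t\le B+1}|L_t^{\rm act}-Q_t|\le\epsilon .$$

Use independent copies of this coupling for the $N_B=\lfloor1+B/c\rfloor$ possible candidates. There are three comparisons to make.

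*Unrestricted policies.* A policy for the networks can be run in the limiting model by sampling each network from its conditional law given the coupled curve. Its expected final loss changes by at most $N_B\epsilon$.

*The NTK rule.* Its expected loss differs from $\mathbb E\min_mQ_{k,m}$ by at most $N_B\epsilon+2\,\mathbb E\max_m|L^{\rm act}_{k,m}-\widetilde S_{k,m}|$.

*Curve policies.* Given the coupled curves, the two Gaussian observation arrays are within total variation distance $\delta^{-1}\sum_{t,m}|L^{\rm act}_{t,m}-Q_{t,m}|$. We can therefore make the policy take identical actions outside an event $E$ of probability at most $N_B\epsilon\exp(B^\theta)$. Its expected final loss changes by at most $N_B\epsilon+\mathbb E[\mathbf 1_E\max_mQ_{0,m}]$. Its discarded computation changes by at most $B\,\mathbb P(E)$.

For fixed $B$, all these errors can be made arbitrarily small, uniformly over policies. The finite-width versions of $\mu_B$ and $\gamma_B>0$ also converge. Choose $n_0$ and $w_0$ so that the resulting errors in $\Delta$ and $W$ are at most $e^{-B}$. This proves Theorem 1(c). ∎

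## S8 Necessity of the hypotheses

**Proof of Proposition 3(a).** Put $y_j=(1-\eta\lambda_j)^2$. Then

$$Q_{t,1}-Q_{t,2}=\sum_j\lambda_j^\beta y_j^t\,U_j,$$

where the $U_j$ are independent and distributed as the product of two independent standard normals. Let $V=O_{0,1}-O_{0,2}$ and $V_j=V-\lambda_j^\beta U_j$.

Each $V_j$ is a sum of independent symmetric unimodal variables, so it is symmetric and unimodal. Its variance is bounded uniformly in $j$. Concavity of $x\mapsto\mathbb P(|V_j|\le x)$ and Chebyshev's inequality give $\mathbb P(|V_j|\le x)\gtrsim\min\{x,1\}$. Therefore

$$\mathbb E[U_j\operatorname{sign}V]=\mathbb E\big[|U_j|\,\mathbf 1\{|V_j|<\lambda_j^\beta|U_j|\}\big]\ge2c_0\lambda_j^\beta,$$

with $c_0>0$ independent of $j$ and $\eta$.

Train the winner for $k=B-\lceil c\rceil$ updates. Its loss is $\frac12(Q_{k,1}+Q_{k,2})-\frac12(Q_{k,1}-Q_{k,2})\operatorname{sign}V$, and $\mu_k-\mu_B\le\lceil c\rceil\gamma_k$. Hence

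$$\gamma_B\Delta\ge c_0\sum_j\lambda_j^{2\beta}y_j^k-\lceil c\rceil\,\eta\sum_j\lambda_j^{1+\beta}y_j^k .$$

By Lemma 1, the two sums have orders $B^{1-\beta}\gamma_B$ and $\gamma_B$. This proves the claim for $\beta<1$. For $\beta=1$ the sums coincide, and any $\eta<c_0/\lceil c\rceil$ suffices. ∎

**Proof of Proposition 3(b).** Fix $\theta'\in(\kappa/2,\theta)$ and put

$$h=\lceil B^{1-2\theta'}\rceil,\qquad r=\lceil B^{\theta'}\log B\rceil,\qquad M=\lfloor S_B/(rh)\rfloor=B^{\theta'-\kappa/2+o(1)}.$$

Train $M$ candidates for $rh$ updates each. Let $k=jh$ be the largest multiple of $h$ not exceeding $B-M(c+rh)$. Then $B-k=O(S_B)$ and $j\le B^{2\theta'}$.

Let $T_i$ be the Chebyshev polynomials and let $V$ be a sum of $j$ independent uniform signs. The Chebyshev recurrence gives $x^j=\mathbb ET_{|V|}(x)$. Discard the terms with $|V|>r$ to obtain a polynomial $\sum_{i\le r}b_ix^i$ with $\sum_i|b_i|\le3^r$. By Hoeffding's inequality, it differs from $x^j$ on $[-1,1]$ by at most $2e^{-r^2/(2j)}=O(B^{-\infty})$.

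Substituting $x=(1-\eta\lambda)^{2h}$ gives

$$\mathbb E\Big|\sum_{i\le r}b_iO_{ih}-Q_k\Big|\le2e^{-r^2/(2j)}\mu_0+3^r\delta=O(B^{-\infty}).$$

Select the candidate with the smallest such estimate and continue it to step $k$. Its expected loss exceeds $\mathbb E\min_mQ_{k,m}$ by $O(B^{-\infty})$. Lemma 3 gives $\Delta\ge(1-o(1))S_B\sqrt{(2\theta'-\kappa)\log B}$. Letting $\theta'\uparrow\theta$ completes the proof. ∎
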